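\documentclass[letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Best}{\mathrm{Best}}

\begin{document}

\title{Graph Coalition Structure Generation by Labelling Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the bound of Voice, Polukarov and Jennings on the complexity of {\it coalition structure generation over graphs}. The bound concerns valuation functions that are {\it independent of disconnected members}, on subgraph closed classes with sublinear separators that can be found quickly enough. One term of the printed bound is undefined, and we give it the value that those authors use when they apply their theorem. (Under either of two extra conditions, we show that this term can be deleted altogether.) The proof replaces partitions by labellings of the nodes. It then needs only one identity and one recursion, with no tree decompositions, tables, modified valuations or gluing of partitions. For the same valuation functions, the recursion solves $n$-node planar instances, and instances excluding any fixed minor, in $2^{O(\sqrt n)}$ steps and polynomial space.
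\end{abstract}


\section{Introduction}\label{sec:intro}
\noindent
In {\it coalition structure generation}, every subset of a set of $n$ agents has a value, and we look for a partition of the agents with the largest total value. For arbitrary values, dynamic programming finds one in $O(3^n)$ steps~\cite{Yeh}. Voice, Polukarov and Jennings~\cite{VPJ11} studied the case where the agents are the nodes of a graph and non-adjacent agents do not affect each other's marginal contributions. Their main theorem turns a separator theorem for a class of graphs into a bound on the running time over that class.

Two arguments for bounds of this kind are known to us. The original one~\cite{VPJ11} recurses on two overlapping subgraphs. It enumerates pairs of partitions of their boundaries, builds a new valuation function on one side, and solves constrained problems over connected coalitions. The journal version~\cite{VPJ12}, which is the closest and simplest earlier treatment that we know, goes through tree decompositions. It proves an identity for marginal contributions, a formula for the valuation along a decomposition, and a gluing lemma for partitions (Lemmas 1--3 there). It then verifies a dynamic program that takes $O(w^{w+O(1)}n)$ steps at width $w$, and applies this to classes with separators. Related work treats valuations given by edge weights~\cite{BKKZ} and constraints on the feasible coalitions~\cite{GG}.

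Much of the effort in both arguments goes into fitting partitions of different sets together. This is unnecessary if the coalitions carry labels, since labellings of disjoint sets can always be combined. The two sides of a separator may happen to choose the same new label, but by independence this does not affect the value. Of the steps listed above we therefore keep only the identity, which we reprove as Lemma~\ref{lem:add}.

The ingredients are standard, and our contribution is to see that they suffice. Fixing the variables on a separator and solving the two sides independently is the method of Lipton and Tarjan~\cite{LT80}, also known as pseudo-tree search~\cite{FQ} and recursive conditioning~\cite{Darwiche}. Our rule for limiting the labels is a loose form of the encoding of partitions by restricted growth strings~\cite{Knuth}. Labellings are common in correlation clustering, where Yarkony, Ihler and Fowlkes~\cite{YIF} note that four labels suffice on planar graphs. We use their observation in Section~\ref{sec:minor}.


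\subsection{Coalition structure generation over graphs}
\noindent
Let $G=(N,E)$ be a graph with $n$ nodes, and let $v:2^N\to\mathbb{R}$ satisfy $v(\emptyset)=0$. A \emph{coalition structure} is a partition of $N$. It is \emph{connected} if each of its parts induces a connected subgraph. We take the independence condition of~\cite{VPJ11} in the precise wording of~\cite[Definition 1]{VPJ12}.

\begin{definition}\label{def:IDM}
The function $v$ is \emph{independent of disconnected members (IDM)} if
\[
v(C\cup\{i\})-v(C)=v(C\cup\{i,j\})-v(C\cup\{j\})
\]
whenever $i$ and $j$ are distinct non-adjacent nodes and $C\subseteq N\setminus\{i,j\}$.
\end{definition}

\begin{definition}
An instance of \emph{graph coalition structure generation (GCSG)} consists of a connected graph $G$ and an IDM function $v$. The task is to find a coalition structure $\mathcal{C}$ that maximises $\sum_{C\in\mathcal{C}}v(C)$.
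\end{definition}

An evaluation of $v$, or an addition or comparison of values, counts as one step. Logarithms are natural, and ``increasing'' is meant in the weak sense.


\subsection{Our main results}
\noindent
A \emph{separation} of $G$ is a pair $(A,B)$ of node sets with $A\cup B=N$ and no edge between $A\setminus B$ and $B\setminus A$. Its \emph{separator} is $A\cap B$.

\begin{definition}\label{def:sep}
A class $S$ \emph{satisfies an $f(n)$-separator theorem with constant} $\alpha\in(0,1)$ if every $n$-node graph in $S$ has a separation $(A,B)$ with $|A\cap B|\le f(n)$ and $|A\setminus B|,|B\setminus A|\le\alpha n$.
\end{definition}

Given functions $f$ and $g$ on $[1,\infty)$, write
\[
\ell=\Bigl\lfloor\frac{\log n}{|\log\alpha|}\Bigr\rfloor,\qquad
f_i=f(\alpha^i n),\qquad
s_i=f_0+\dots+f_{i-1}\quad(i\ge1).
\]
The bound of~\cite{VPJ11} is expressed through
\begin{equation}\label{eq:h}
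h(\alpha,n)=\sum_{i=0}^{\ell}\bigl(2\log g(f_i)+2f_i\log s_i\bigr).
\end{equation}
As printed there, $s_0$ is an empty sum, so $\log s_0$ needs a convention. We set
\[
s_0=f(n).
\]
The summand with $i=0$ is then $2\log g(f(n))+2f(n)\log f(n)$. This is exactly the lower bound on $h$ that is asserted in both direct applications of the theorem in~\cite{VPJ11}, namely the proofs of Corollary~1 and Proposition~1 there. With this convention, the following is \cite[Theorem 1]{VPJ11}.

\begin{theorem}\label{thm:main}
Let $S$ be a class of graphs closed under taking subgraphs, and let $f$ and $g$ be increasing functions with $f(n)=o(n)$. Assume that
\begin{itemize}
\item each $n$-node graph in $S$ has at most $g(n)$ connected coalition structures;
\item $S$ satisfies an $f(n)$-separator theorem with constant $\alpha<1$, and the separations can be found in $o(\exp(h(\alpha,n)))$ steps.
\end{itemize}
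Then, for every $\beta\in(\alpha,1)$, GCSG over $n$-node graphs in $S$ can be solved in $O(\exp(h(\beta,n)))$ steps.
\end{theorem}

One could instead set $s_0=1$, as the count inside the original proof suggests. This replaces $h$ by the smaller function $h^-(\alpha,n)=h(\alpha,n)-2f(n)\log f(n)$. We obtain that version too, under either of two conditions.

\begin{proposition}\label{prop:strict}
Theorem~\ref{thm:main} holds with $h^-$ in place of $h$ throughout, provided that (i) $f(x)/x$ is non-increasing for large $x$, or (ii) $\beta^4>\alpha$.
\end{proposition}

Condition (i) covers $f(x)=Lx^c$ for $0\le c<1$, and hence the planar and minor free classes of~\cite{VPJ11}. We do not prove the $h^-$ version when both conditions fail. As far as we can see, the original argument does not prove it either: it uses $g$ to count the partitions induced on a separator, and these need not be connected.

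For minor free and planar graphs, the bounds in~\cite{VPJ11,VPJ12} have the form $n^{O(\sqrt n)}$. Our recursion replaces the base $n$ by a constant.

\begin{theorem}\label{thm:minor}
Let $H$ be a fixed graph with $k\ge2$ nodes. GCSG over $H$ minor free graphs can be solved in $n^{O(1)}q^{\lambda\sqrt n}$ steps and polynomial space, where $q=O(k\sqrt{\log k})$ and $\lambda=k\sqrt k/(1-\sqrt{2/3})$. Over planar graphs the same holds with $q=4$ and $\lambda=2\sqrt2/(1-\sqrt{2/3})$.
\end{theorem}

Section~\ref{sec:general} gives the algorithm, and Section~\ref{sec:separator} counts its steps to prove Theorem~\ref{thm:main}. The other two results are proved in Sections~\ref{subsec:strict} and~\ref{sec:minor}, and Theorem~\ref{thm:main} does not depend on them.


\section{General Graphs}\label{sec:general}
\noindent
A \emph{labelling} of a set $D\subseteq N$ is a map $c$ from $D$ to the positive integers. Its value is
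\[
V(c)=\sum_{a\ge1}v\bigl(c^{-1}(a)\bigr).
\]
Thus GCSG asks for a labelling of $N$ of largest value. We write $c\cup y$ for the common extension of labellings of disjoint sets.

\begin{lemma}\label{lem:add}
Let $v$ be IDM, and let $c,y,z$ be labellings of pairwise disjoint sets $D,P,Q$. If no edge joins $P$ to $Q$, then
\[
V(c\cup y\cup z)=V(c\cup y)+V(c\cup z)-V(c).
\]
\end{lemma}
\begin{proof}
Label the nodes of $P$ one at a time according to $y$, once starting from $c$ and once starting from $c\cup z$. Giving a node $u$ the label $a$ changes $V$ by $v(C\cup\{u\})-v(C)$, where $C$ is the set of nodes currently labelled $a$. In the two runs the sets $C$ differ only by nodes of $Q$. These are not adjacent to $u$, so by Definition~\ref{def:IDM} we may delete them one by one without altering the change. Both runs therefore change $V$ by the same total amount.
\end{proof}

In particular, $v(P\cup Q)=v(P)+v(Q)$ for such $P$ and $Q$. So an optimal coalition structure can be made connected, if desired, by breaking its parts into components.

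A \emph{splitting} of $G$ is a binary tree of node sets with root $N$, built as follows. Each non-empty set $U$ in the tree is divided into three disjoint, possibly empty, sets $X_U,P_U,Q_U$, where $P_U,Q_U\ne U$ and no edge joins $P_U$ to $Q_U$. We call $X_U$ the separator of $U$ and fix an order on its nodes. The children of $U$ are $P_U$ and $Q_U$.

The following procedure takes a set $U$ of the splitting, together with a labelling $c$ of a set $D\subseteq N\setminus U$ whose labels are at most $|D|$.

\begin{quote}
$\Best(U,c)$. If $U=\emptyset$, return the empty labelling. Otherwise, loop over the labellings $x$ of $X_U$ in which, for each $j$, the $j$th node has label at most $|D|+j$. For each of them form
\[
w=x\cup\Best(P_U,c\cup x)\cup\Best(Q_U,c\cup x).
\]
Return a $w$ for which $V(c\cup w)$ is largest.
\end{quote}

The recursive calls are legitimate, as the labels of $c\cup x$ are at most $|D\cup X_U|$.

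\begin{lemma}\label{lem:correct}
If $v$ is IDM, then $\Best(U,c)$ maximises $V(c\cup w)$ over all labellings $w$ of $U$. In particular, $\Best(N,\emptyset)$ solves the GCSG instance.
\end{lemma}
\begin{proof}
We use induction on $|U|$, the empty case being trivial. Take an optimal $w$ and list the nodes of $U$, beginning with $X_U$. Rename the labels greater than $|D|$ as $|D|+1,|D|+2,\dots$ in order of first appearance. Since $c$ uses no such label, the value is unchanged, and the restriction $x$ of $w$ to $X_U$ now occurs in the loop. By Lemma~\ref{lem:add}, applied to $c\cup x$, a best extension of $c\cup x$ to $P_U\cup Q_U$ is obtained by optimising over $P_U$ and over $Q_U$ separately. By induction, the two recursive calls do this.
\end{proof}


\section{Separator Theorems}\label{sec:separator}
\noindent
It remains to choose a splitting and count the labellings that are tried.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
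We may assume that $n$ is large, so that $f(n)\le n$. The one-node graph shows that $f(1),g(1)\ge1$. Hence every summand in~\eqref{eq:h} is non-negative and increasing in both $\alpha$ and $n$, and so is $h$.

Build a splitting once, in advance. For each non-empty $U$, find a separation $(A,B)$ of $G[U]\in S$ as in Definition~\ref{def:sep}, and put $X_U=A\cap B$, $P_U=A\setminus B$ and $Q_U=B\setminus A$. The sets at depth $i$ are disjoint and have at most $\alpha^i n$ nodes each. So the non-empty sets have depth at most $\ell$, there are at most $n(\ell+1)$ of them, and the construction takes $n^{O(1)}\exp(h(\alpha,n))$ steps.

Now run $\Best(N,\emptyset)$, which is correct by Lemma~\ref{lem:correct}. Over the whole run, the loop body for a given $U$ is executed once for each permitted labelling of the separators on the path from $N$ to $U$. The separator at depth $i$ has at most $f_i$ nodes, and each of them has at most $f_0+\dots+f_i\le2s_i$ permitted labels. The number of executions for $U$ is therefore at most
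\begin{equation}\label{eq:M}
M=\prod_{i=0}^{\ell}(2s_i)^{f_i}.
\end{equation}
Being connected, $G$ contains a tree on $\lfloor f_i\rfloor$ nodes. This tree lies in $S$ and has $2^{\lfloor f_i\rfloor-1}$ connected coalition structures, one for each subset of its edges. Thus $2^{f_i}\le4g(f_i)$, and
\[
M\le4^{\ell+1}\prod_{i=0}^{\ell}g(f_i)\,s_i^{f_i}\le n^{O(1)}\exp\bigl(h(\alpha,n)/2\bigr).
\]
Apart from its recursive calls, each execution takes $n^{O(1)}$ steps. The total, including the construction of the splitting, is at most $n^{O(1)}\exp(h(\alpha,n))$.

Finally, passing from $\alpha$ to $\beta$ decreases no summand in~\eqref{eq:h} and adds $\Omega(\log n)$ new ones. Each new summand has index $i>\ell$, and it is at least $2\log i$ because $f\ge1$. Hence
\begin{equation}\label{eq:gap}
h(\beta,n)-h(\alpha,n)=\Omega(\log n\,\log\log n),
\end{equation}
which absorbs the factor $n^{O(1)}$.
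\end{proof}


\subsection{Deleting the Undefined Term}\label{subsec:strict}
\noindent
The count above used only half of $h$. The other half pays for the first separator whenever that separator is no larger than $f_1+\dots+f_\ell$.

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Fix $\gamma\in(\alpha,\beta)$, with $\gamma^4>\alpha$ in case (ii). Define $\ell$, $f_i$ and $s_i$ using $\gamma$ in place of $\alpha$, and let $n$ be large. Separations with constant $\alpha$ also have constant $\gamma$, so the preceding count applies. Suppose that, in addition,
\begin{equation}\label{eq:top}
|X_N|\le f_1+\dots+f_\ell .
\end{equation}
As $f_0\le s_i$ for all $i$, the first factor in~\eqref{eq:M} can be replaced by
\[
(2f_0)^{|X_N|}\le2^{f_0}\prod_{i=1}^{\ell}s_i^{f_i}.
\]
The product is then at most $4^{\ell+1}\exp(h^-(\gamma,n))$. Like $h$, the function $h^-$ is increasing in both arguments, and $h^-(\beta,n)-h^-(\gamma,n)=h(\beta,n)-h(\gamma,n)$. So the proof finishes as in~\eqref{eq:gap}. It remains to achieve~\eqref{eq:top} with polynomially many separator computations.

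(i) We may assume that $S$ contains arbitrarily large graphs. Then $n\le2\alpha n+f(n)$ forces $\alpha\ge1/2$, so $\gamma+\dots+\gamma^r\ge1$ for some fixed $r$. For large $n$ we have $f_i\ge\gamma^if_0$ for all $i\le r$. Summing gives $f_1+\dots+f_r\ge f_0\ge|X_N|$.

(ii) For large $n$ we have $\ell\ge4$ and $\alpha n+3f_0\le\gamma^4n$. We maintain a separation $(A,B)$ of $G$ with $|A|,|B|\le\gamma^4n$ and $m=|A\cap B|\le f_0$, starting with the one from Definition~\ref{def:sep}. While $m>4f_4$, find separations $(A_1,A_2)$ of $G[A]$ and $(B_1,B_2)$ of $G[B]$ with constant $\alpha$. The union $Z$ of their separators has at most $2f_4$ nodes. Every edge of $G$ lies within one of $A_1,A_2,B_1,B_2$, so
\[
(A_1\cup B_1,\;A_2\cup B_2)\qquad\text{and}\qquad(A_1\cup B_2,\;A_2\cup B_1)
\]
are separations of $G$. Each of their sides has at most $\alpha(n+m)+2f_0\le\gamma^4n$ nodes. A node outside $Z$ lies in exactly one of the two new separators if it belongs to $A\cap B$, and in neither otherwise. Their sizes thus sum to at most $m+2|Z|<2m$, and we replace $(A,B)$ by one whose separator has fewer than $m$ nodes. After at most $f_0$ rounds we reach $m\le4f_4\le f_1+\dots+f_4$, and we use this separation at the root.
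\end{proof}


\section{Minor Free and Planar Graphs}\label{sec:minor}
\noindent
For these classes a constant number of labels suffices. We use the following published results.
\begin{itemize}
\item Planar graphs satisfy a $2\sqrt{2n}$-separator theorem~\cite{LT79}, and $K_k$ minor free graphs satisfy a $k\sqrt{kn}$-separator theorem~\cite{AST}. In both cases the constant is $2/3$ and the separations can be found in polynomial time.
\item Planar graphs are $4$-colourable~\cite{AH}. Graphs with no $K_k$ minor have average degree $O(k\sqrt{\log k})$~\cite{Thomason}, so they can be greedily coloured with $O(k\sqrt{\log k})$ colours.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
An $H$ minor free graph has no $K_k$ minor. So, in both cases, every minor of $G$ is $q$-colourable for the stated $q$. Take an optimal coalition structure that is connected, contract each coalition to a node, and properly colour the resulting minor with $q$ colours. No edge joins two coalitions of the same colour, so merging them preserves the total value by Lemma~\ref{lem:add}. Hence some optimal labelling uses only the labels $1,\dots,q$.

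Build the splitting as before, and run $\Best$ with the added rule that no label exceeds $q$. The renaming in the proof of Lemma~\ref{lem:correct} never increases the largest label. That proof therefore shows that the output is best among labellings with labels at most $q$, and so it is optimal. With $f(n)=L\sqrt n$, the separators on any path from the root contain at most
\[
\sum_{i\ge0}L\sqrt{(2/3)^in}=\frac{L\sqrt n}{1-\sqrt{2/3}}=\lambda\sqrt n
\]
nodes in total. So $M$ may be replaced by $q^{\lambda\sqrt n}$, which gives the time bound. Besides the splitting, the algorithm stores only a constant number of labellings and values at each level of the recursion.
\end{proof}


\section{Conclusions}
\noindent
Once coalitions carry labels, independence of disconnected members says that the two sides of a labelled separator can be optimised separately. Theorem~\ref{thm:main} then follows by counting labellings, and restricting the labels gives $2^{O(\sqrt n)}$ steps for graphs that exclude a fixed minor. The recursion stores no tables, and it does not recover the linear time bound of~\cite{VPJ12} for graphs of bounded treewidth. We leave open whether Proposition~\ref{prop:strict} holds without its extra conditions.


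\end{document}
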